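# The worst case of Dantzig's rule for the assignment problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to a factor $n^{o(1)}$, the largest number of pivots that the primal simplex method with Dantzig's rule and strongly feasible trees can make on an assignment problem with $2n$ nodes and $m\ge 7n$ edges. For arbitrary real costs and any resolution of ties, there are $O(n^2\sqrt m\log^2 n)$ pivots, of which $O(n\sqrt m\log^2 n)$ are nondegenerate. This improves Orlin's bound of $O(n^2m\log n)$ pivots. Conversely, for every $\delta>0$, all large $n$ and $7n\le m\le n^2$, there are an instance, an initial tree and a resolution of ties that give $n^{2-\delta}\sqrt m$ pivots, of which $n^{1-\delta}\sqrt m$ are nondegenerate. The upper bounds rest on a theorem about matchings: under edge deletions that preserve a perfect matching in a bipartite graph, shortest repairing paths have total length $O(n\sqrt m\log n)$. The method can be implemented to run in $O(nm^{3/2}\log^3 n)$ time.

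*Keywords.* Assignment problem, network simplex method, Dantzig's rule, strongly feasible bases, augmenting paths, induced matchings.

## Introduction

Dantzig's rule, which brings a most violated edge into the basis, is the original pivot rule of the simplex method. On general network flow problems it can take exponentially many pivots [17]. This paper determines how many it can take on an assignment problem with $n$ rows, $n$ columns and $m$ edges.

Cunningham [7] and Barr, Glover and Klingman [3] controlled degeneracy by means of strongly feasible trees. Hung [9] used these trees to obtain a polynomial primal simplex method. Orlin [12] showed that Dantzig's rule itself is polynomial on them. For integer costs it makes $O(n^2\log nC)$ pivots, where $C$ bounds the absolute costs, and for arbitrary costs it makes $O(n^2m\log n)$.

For the special case of shortest paths, Hansen, Kaplan and Zwick [8] lowered the second bound to $O(nm\log n)$ and gave examples with $\Omega(n^2)$ pivots. We know of no published improvement of Orlin's bound for the assignment problem.

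Smaller bounds have come from changing the rule. Akgül [2] restricts Dantzig's rule to a growing subgraph and obtains sharp bounds of $\frac12n(n+3)-4$ pivots and $n-1$ nondegenerate pivots. His proof counts the dual variable changes at each node. Other rules were analysed in [1,16], and Sanità [14] showed that polynomial pivot sequences exist on all 0/1-polytopes. These results leave open the behaviour of the unrestricted rule.

Here we show that its worst case is $n^2\sqrt m$, up to a factor $n^{o(1)}$. As in [2] we count changes node by node, and we prove that each node takes part in $O(n\sqrt m\log^2n)$ of them. We then construct examples that match the exponent at every density $7n\le m\le n^2$. For $m=7n$ the answer is $n^{5/2+o(1)}$, so the shortest path bound of [8] does not extend to assignments.

The upper bound holds for every initial strongly feasible tree and every resolution of ties. In the examples we choose both. Their costs are exponentially large, and Orlin's first bound shows that polynomially bounded costs would not suffice.

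The main new tool is a rank function on bipartite graphs. It lies between $0$ and $n^2$, and it falls by at least $q^2$ whenever deleting an edge forces a repair of length about $q\log n$. The expansion argument in Lemma 2.1 is adapted from Bernstein, Holm and Rotenberg [6], who studied node insertions. The use of generic linear algebra to count critical edges is in the spirit of Lovász [11] and of Kratsch and Wahlström [10]. Charging pivots to edges by their optimal reduced costs follows [8,12]. The examples use the induced matchings of Ruzsa and Szemerédi [13].

## 1. Preliminaries

Let $G=(U,V,E)$ be a simple bipartite graph with $|U|=|V|=n\ge2$ and $|E|=m$. Nodes of $U$ are *rows* and nodes of $V$ are *columns*. The edge $(u,v)$ has tail $u\in U$, head $v\in V$ and real cost $c_{uv}$. We seek a perfect matching of least cost.

A basis is a spanning tree $T$. It determines dual variables with $y_v-y_u=c_{uv}$ on its edges. The *violation* of an edge is
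$$\bar c_{uv}=y_v-y_u-c_{uv},$$
and the edge is *violated* if this is positive. Dantzig's rule selects a violated edge of largest violation. For $0<\alpha\le1$, an *$\alpha$-Dantzig rule* selects any violated edge whose violation is at least $\alpha$ times the largest.

Fix a row $r$ as the root. The *strongly feasible trees* are the spanning trees in which $r$ has degree 1 and every other row has degree 2. Each row then has one child, its *mate*. The edges joining rows to their mates form the current matching $M$. We use the following known facts [2,3,7].

**Lemma 1.1.** *Let $(u,v)$ enter with violation $\varepsilon$. Strong feasibility is kept by removing the first edge $f$ of the tree path from $u$ to $v$. The dual variables increase by $\varepsilon$ on the component $X$ of $T-f$ that contains $u$. The pivot is nondegenerate if and only if $r\in X$, and then $c(M)$ falls by $\varepsilon$.*

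All pivots below are of this form. As in [2], $X$ is called the *cut-set*. Define the *height* of a node $x$ by
$$\eta_x=c(M)+y_r-y_x .$$
Thus $\bar c_{uv}=\eta_u-\eta_v-c_{uv}$.

We attach a graph $G_x$ to each node. Put $G_r=G$. For a column $v$, put $G_v=G-r-v$. For a row $u\ne r$, obtain $G_u$ from $G$ by replacing $r$ with a second copy of $u$. Each of these graphs has at most $2m$ edges.

**Lemma 1.2.** (i) *A pivot lowers the heights in its cut-set by $\varepsilon$ and leaves all other heights unchanged.*

(ii) *For every node $x$, the graph $G_x$ has a perfect matching $M_x$ of cost $\eta_x$ such that every perfect matching $M'$ of $G_x$ satisfies*
$$c(M_x)-c(M')\le |M_x\setminus M'|\,\max_e\bar c_e .$$

**Proof.** Part (i) follows from Lemma 1.1, taking the cases $r\in X$ and $r\notin X$ separately.

For (ii), let $M_r=M$. For a column $v$, obtain $M_v$ from $M$ by exchanging edges along the tree path from $r$ to $v$. For a row $u\neq r$ with mate $v$, obtain $M_u$ from $M_v$ by matching the copy of $u$ to $v$. All edges of $M_x$ have violation zero, so summing the dual variables gives $c(M_x)=\eta_x$. The same summation gives $c(M_x)-c(M')=\sum_{e\in M'\setminus M_x}\bar c_e$. □

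## 2. The new bounds

Let $H$ be a simple bipartite graph with equal sides of size at most $n$. Let $e$ be an edge such that $H-e$ has a perfect matching. The *repair distance* of $e$ is
$$R(H,e)=\max_M\min_{M'}|M\setminus M'|,$$
where $M$ ranges over the perfect matchings of $H$ and $M'$ over those of $H-e$. Put $\lambda=2\lceil\ln n\rceil+1$.

In the next two lemmas, $e=(u,v)$, $H'=H-e$, and $\Gamma$ denotes neighbourhoods in $H'$.

**Lemma 2.1.** *Let $q\ge2$ be an integer with $R(H,e)\ge q\lambda$. There are a set $S\ni u$ of rows and a set $S'\ni v$ of columns such that:*

(i) *no edge of $H'$ joins $S$ to $S'$;*

(ii) *$q\,|\Gamma(W)\cap(S-u)|\ge(q-1)|W|$ for all $W\subseteq\Gamma(S)$;*

(iii) *$q\,|\Gamma(W)\cap(S'-v)|\ge(q-1)|W|$ for all $W\subseteq\Gamma(S')$.*

**Proof.** Let $M$ attain the maximum in $R(H,e)$, so that $e\in M$. Direct the edges of $M-e$ from columns to rows, with length 0. Direct the other edges of $H'$ from rows to columns, with length 1. A path of length $j$ from $u$ to $v$ gives a repair with $|M\setminus M'|=j$. Hence, with $k=q\lceil\ln n\rceil$, the distance from $u$ to $v$ is at least $2k+2$.

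Let $B$ be the set of rows other than $u$ within distance $k$ of $u$. Choose $S_0\subseteq B$ maximizing
$$\phi(S_0)=q|S_0|-(q-1)|\Gamma(S_0)|,$$
and put $S=S_0+u$.

We claim that $\Gamma(u)\subseteq\Gamma(S_0)$. Let $W_1=\Gamma(u)\setminus\Gamma(S_0)$. For $j\le k$, let $Q_j$ be the set of mates of $W_j$, and let $W_{j+1}=\Gamma(Q_j)\setminus\Gamma(S_0)$. By induction $W_j$ lies within distance $j$ of $u$. So $v\notin W_j$ and $Q_j\subseteq B$. Also $Q_j$ is disjoint from $S_0$, because its mates lie outside $\Gamma(S_0)$.

The inequality $\phi(S_0\cup Q_j)\le\phi(S_0)$ now reads $(q-1)|W_{j+1}|\ge q|W_j|$. If $W_1$ were nonempty, we would get $|W_{k+1}|\ge(q/(q-1))^k>n$. This proves the claim, so $\Gamma(S)=\Gamma(S_0)$.

If (ii) failed for some $W$, then removing $\Gamma(W)$ from $S_0$ would increase $\phi$. Thus (ii) holds. The symmetric construction gives a set $S'$ that satisfies (iii) and whose members reach $v$ within distance $k$.

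Finally, suppose that an edge of $H'$ joins $a\in S$ to $b\in S'$. If it is not in $M$, then $b$ is within distance $k+1$ of $u$. If it is in $M$, then every path from $u$ to $a$ passes through $b$, so $b$ is within distance $k$ of $u$. In both cases $v$ is within distance $2k+1$ of $u$, a contradiction. □

We now define the rank function. Fix $q\ge2$ and give each node $x$ the indices $(x,1),\dots,(x,q)$. Call $(x,1)$ *special* and the others *ordinary*. Let $\mathcal A(H)$ be the space of real matrices that have a $q\times q$ block for each pair of a row and a column of $H$, the block being zero unless the pair is an edge. If $H$ has a perfect matching, this space contains nonsingular matrices.

For nonsingular $A\in\mathcal A(H)$, put
$$Y_A=\{\xi:\ \xi^{\mathsf T}A\text{ vanishes at all ordinary indices}\},$$
$$Z_A=\{\zeta:\ A\zeta\text{ vanishes at all ordinary indices}\}.$$
Both spaces have dimension at most $n$. Each $B\in\mathcal A(H)$ defines a bilinear form $\xi^{\mathsf T}B\zeta$ on $Y_A\times Z_A$. Let $\rho(H,A)$ be the dimension of the space of these forms, and let $\rho(H)=\max_A\rho(H,A)$. Then
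$$0\le\rho(H')\le\rho(H)\le n^2. \tag{1}$$

Equivalently, $\rho(H,A)$ is the rank of the linear map that sends $B$ to the special submatrix of $A^{-1}BA^{-1}$. The coefficients of this map are rational functions of $A$. Hence the maximum is attained for generic $A$, that is, outside the zero set of some nonzero polynomial.

**Lemma 2.2.** *If $R(H,e)\ge q\lambda$, then $\rho(H)\ge\rho(H')+q^2$.*

**Proof.** Take $S,S'$ from Lemma 2.1 and a generic $A\in\mathcal A(H')$. By (ii) and Hall's theorem, the ordinary indices of $\Gamma(S)$ can be matched into the indices of $S-u$. The submatrix of $A$ on these two index sets therefore has full column rank.

It follows that every $a\in\mathbb R^q$ is the $u$-block of a vector $\xi_a\in Y_A$ supported on $S$. Indeed, the entries on $S-u$ can be chosen to cancel the contribution of $a$ at the ordinary indices of $\Gamma(S)$, and no other column is affected. In the same way, by (iii), every $b\in\mathbb R^q$ is the $v$-block of a vector $\zeta_b\in Z_A$ supported on $S'$.

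By (i), every $B\in\mathcal A(H)$ satisfies
$$\xi_a^{\mathsf T}B\zeta_b=a^{\mathsf T}B_{uv}\,b .$$
So a matrix $B$ whose form is zero has $B_{uv}=0$ and lies in $\mathcal A(H')$. The map from matrices to forms thus has the same kernel on $\mathcal A(H)$ as on $\mathcal A(H')$. These two spaces differ in dimension by $q^2$. Hence
$$\rho(H)\ge\rho(H,A)=\rho(H',A)+q^2=\rho(H')+q^2 .\qquad\square$$

**Theorem 2.3.** *Let $H_0$ be a simple bipartite graph with at most $n$ nodes on each side and $m\ge1$ edges. Let $H_i=H_{i-1}-e_i$ for $1\le i\le p$, and suppose that $H_p$ has a perfect matching. Then*
$$\sum_{i=1}^pR(H_{i-1},e_i)\le4\lambda n\sqrt m .$$

**Proof.** Let $\nu_q$ be the number of terms that are at least $q\lambda$. The sum is at most $\lambda\sum_{q\ge0}\nu_q$. Clearly $\nu_q\le m$. By (1) and Lemma 2.2, $\nu_q\le n^2/q^2$ for $q\ge2$. With $q_0=\lceil n/\sqrt m\,\rceil$, and since $m\le n^2$,
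$$\sum_{q\ge0}\nu_q\le(q_0+1)m+n^2/q_0\le4n\sqrt m .\qquad\square$$

**Remark.** The theorem bounds the total length of shortest repairing paths even if the matching is changed arbitrarily between deletions. For $m\ge3n$ it is sharp up to the factor $\lambda$. Mark $d$ rows and $d$ columns, spaced evenly on a cycle with $2n$ nodes, and join them by $d^2$ chords. Each chord lies in a perfect matching that uses no other chord. Any repair of that matching traverses a whole arc between marked nodes. Deleting the chords therefore gives a total of $\Omega(nd)$.

The next lemma turns short repairs into fast descent.

**Lemma 2.4.** *Let $M_0,\dots,M_s$ be perfect matchings of $H_0$ with strictly decreasing costs. Suppose that, for every $k<s$ and every perfect matching $M'\ne M_k$,*
$$c(M_k)-c(M_{k+1})\ge\alpha\,\frac{c(M_k)-c(M')}{|M_k\setminus M'|}.$$
*Then $s=O(\alpha^{-1}n\sqrt m\log^2n)$.*

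**Proof.** After subtracting optimal dual variables, we may assume that $c\ge0$ and that the optimal cost is 0. Delete the edges of positive cost in nonincreasing order of cost, and let $R_i$ be the repair distance of the $i$th edge $e_i$. For each integer $j$, put
$$I_j=\{i:\ 2^{j-2}/n<c(e_i)\le2^j\},\qquad D_j=\sum_{i\in I_j}R_i .$$

Suppose that $2^{j-1}<c(M_k)\le2^j$. Then $M_k$ has no edge of cost above $2^j$. Repair it successively through the deletions indexed by $I_j$. The result $M'$ satisfies $c(M')\le2^{j-2}$ and $1\le|M_k\setminus M'|\le D_j$. So step $k$ lowers the cost by at least $\alpha2^{j-2}/D_j$.

Consequently at most $1+2D_j/\alpha\le3D_j/\alpha$ steps start in this range of costs, and none do if $D_j=0$. Each $i$ belongs to at most $\log_2n+3$ of the sets $I_j$. The lemma now follows from Theorem 2.3. □

**Theorem 2.5.** *From any strongly feasible tree, an $\alpha$-Dantzig rule puts each node into $O(\alpha^{-1}n\sqrt m\log^2n)$ cut-sets. In particular, Dantzig's rule makes $O(n^2\sqrt m\log^2n)$ pivots, of which $O(n\sqrt m\log^2n)$ are nondegenerate.*

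**Proof.** Fix a node $x$, and list the matchings $M_x$ just before the pivots whose cut-sets contain $x$. By Lemma 1.2, this list satisfies the hypothesis of Lemma 2.4 in $G_x$. This proves the first statement. Every cut-set is nonempty, and the nondegenerate pivots are those whose cut-sets contain $r$. □

## 3. Worst-case examples

We now show that the exponents in Theorem 2.5 cannot be lowered. The run will have about $\sqrt m$ stages. In each stage, about $\sqrt m$ costly edges are brought into the matching along one long cycle. This cycle is then undone in small steps, about $n/\sqrt m$ for each costly edge. Almost every step lets $\Omega(n)$ further rows pivot.

In the examples the root has a single edge, to a column $o$. The *level* of a node $x$ is $\eta_x-\eta_o$. Let $(u,v)$ enter with violation $\varepsilon$.

- If $v$ is not a descendant of $u$, then $u$ takes $v$ as its parent and the subtree of $u$ falls by $\varepsilon$. We say that $u$ *drops onto* $v$.
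- Otherwise the pivot is nondegenerate, and the proper descendants of $u$ rise by $\varepsilon$.

### Links and schedules

It is convenient to allow *links* between columns. A link belongs to every tree and never leaves it. Its two ends are initially at the same level. Removing it would divide the tree into two *sides*.

A *schedule* is a sequence of moves. Each move has a *threshold* $\theta>0$, and the thresholds do not increase. There are three kinds of move.

- A *pivot* on a most violated edge is allowed if its violation is at least $\theta$.
- A *push* lowers one side of a link by $\theta$ relative to the other side. It is allowed if no violation exceeds $\theta$.
- A *nudge* does the same by any amount $\beta\in(0,\theta]$. It is allowed if no violation exceeds $\theta$ and if, afterwards, no edge from the lowered side to the other side is violated.

**Lemma 3.1.** *Given a schedule, one can replace the links by ordinary nodes and edges, $O(1)$ for each link, push and nudge, so that the pivots of the schedule occur in a run of Dantzig's rule.*

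**Proof.** Replace each link by a series of gadgets, one for each move applied to it. An unused link becomes a row with two edges. A gadget joins two columns $x$ and $x'$, where $x$ is on the side to be lowered. All initial tree edges introduced here have cost 0.

A push gadget has a new column $x''$ and two rows $a,b$. Its tree edges are $(a,x')$, $(a,x'')$, $(b,x)$ and $(b,x')$. Its one other edge, $(b,x'')$, has cost $-\theta$ and hence violation $\theta$. Pivoting on this edge performs the push.

A nudge gadget has a new column $x^\circ$ and a row $b$. This row has tree edges to $x$ and $x^\circ$, and an edge $(b,x')$ of cost $-\beta$. Between $x^\circ$ and $x'$ we place a push gadget that lowers the side of $x'$.

To perform the nudge, first perform this push. The violation of $(b,x')$ rises from $\beta$ to $\theta+\beta$. By the condition on nudges, the edges from the side of $x$ to the side of $x'$ had violation at most $\beta$. So $(b,x')$ is now a most violated edge. Pivoting on it lowers the side of $x$ by $\theta+\beta$, for a net change of $\beta$.

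Pivots outside a gadget do not affect the violations inside it. A used gadget has no violated edge. In an unused gadget, the violations are at most the current threshold. Hence every pivot obeys Dantzig's rule. All rows other than $r$ have tree degree 2, so the trees are strongly feasible. □

### The graph

We use two classical results. Behrend [4] proved that, for every $\delta>0$ and every large odd $P$, there is a set $D_0\subseteq\mathbb Z_P$ of size at least $P^{1-\delta}$ in which $b+b'=2a$ implies $a=b=b'$. Beneš [5] constructed acyclic networks of size $O(N\log N)$, with $N$ inputs and $N$ outputs, in which every one-to-one assignment of inputs to outputs is realized by vertex-disjoint paths.

Part (i) of the next lemma is the construction of [13].

**Lemma 3.2.** *For every $\delta>0$ there is an integer $P$ with the following property. For every power $N=P^d$, there are an $N$-element set $\Omega$, subsets $A_t,B_t\subseteq\Omega$ and perfect matchings $F_t\subseteq A_t\times B_t$ for $1\le t\le N$, all of one size $K\ge N^{1-\delta}$, such that:*

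(i) *no pair of $F_s$ lies in $A_t\times B_t$ when $s\ne t$;*

(ii) *there is an acyclic digraph of size $O(N\log N)$, the* selector, *with sinks $z_1,\dots,z_N$ and vertices $\mathsf a_i,\mathsf b_j,\mathsf c_s$, in which $z_t$ is reachable from $\mathsf a_i$ iff $i\notin A_t$, from $\mathsf b_j$ iff $j\in B_t$, and from $\mathsf c_s$ iff $s>t$.*

**Proof.** Let $\Omega=\mathbb Z_P^d$ and $D=D_0^d$, and identify the indices $t$ with the elements of $\Omega$. Put $A_t=t+D$, $B_t=t-D$ and $F_t=\{(t+a,t-a):a\in D\}$. If $(s+a,s-a)=(t+b,t-b')$, then $b+b'=2a$. So $a=b$ and $s=t$, which proves (i).

The selector has three parts, which share only the sinks.

For the vertices $\mathsf b_j$, take layers $0,\dots,d$, each a copy of $\Omega$. The arcs into layer $k$ add an element of $D_0$ to coordinate $k$. Layer 0 consists of the $\mathsf b_j$, and layer $d$ consists of the sinks.

For the vertices $\mathsf a_i$, take vertices $(k,p)$ with $k\le d$ and $p\in\mathbb Z_P$. Add the arcs $\mathsf a_i\to(k,i_k)$, and add $(k,p)\to z_t$ whenever $p-t_k\notin D_0$.

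Finally, add $\mathsf c_s\to\mathsf c_{s-1}$ and $\mathsf c_s\to z_{s-1}$ for $s>1$. The total size is $O(dPN)$. □

Fix an even integer $L\ge4$. A *cell* $x$ consists of a row $x$ and a column $\hat x$, joined by an edge. The row is *at home* if its mate is $\hat x$. An *arc* $x\to x'$ means the edge $(x,\hat x')$. The edges in the following six items have cost 0.

1. *Lanes.* An $A$-lane is a path of cells $a_1\to\dots\to a_L$. A $B$-lane is a path
$$b_L\to b'_{L-1}\to b_{L-1}\to\dots\to b'_1\to b_1\to b'_0 .$$
The subscript of a cell is its *depth*. There is one lane of each kind for each element of $\Omega$. Each stage $t$ also has three private $A$-lanes: a *main lane* and two *relay lanes*, one even and one odd.

2. *Switch.* A Beneš network of cells leads from the last cells of the $B$-lanes to the first cells of the $A$-lanes other than relay lanes. Every arc of the network is subdivided by a cell.

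3. *Ladders.* Stage $t$ has columns $z_{t,1},\dots,z_{t,L}$, joined by links into a path that starts at $o$. For each depth $q=1,\dots,L$ there is a copy of the selector. Its sinks are the columns $z_{t,q}$, and its other vertices are cells. Each lane cell of depth $q\ge1$ has an arc to the vertex of this copy that corresponds to its lane. This is $\mathsf a_i$ or $\mathsf b_j$, or $\mathsf c_t$ for a private lane of stage $t$.

4. *Exits.* There are cells $p_1,\dots,p_L$, where $p_q$ has depth $q$. The exit $p_q$ has an arc to $b_q$ in every $B$-lane and an edge to every $z_{t,q}$.

5. *Followers.* There are two *collector* cells, one even and one odd. Each has arcs to the first cells of all relay lanes of its parity. Any number of *follower* cells have arcs to both collectors.

6. *Ports.* Two columns $o'$ and $o''$ are linked to $o$. The row of every cell has edges to $o$, $o'$ and $o''$.

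The remaining edges belong to individual stages. We give costs and levels for stage $t$ in units of $\sigma_t=(6KL)^{N-t}$, and we usually omit $t$ from the notation.

List $F_t$ as $(i_1,j_1),\dots,(i_K,j_K)$. Let $u_1=g$ be the last row of the main lane. For $k>1$, let $u_k$ be the last row of the $A$-lane $i_k$. Let $s_k$ be the first row of the $B$-lane $j_k$, and put $v_k=\hat s_k$. We add:

7. *Tokens.* These are the edges $(u_k,v_k)$, each of cost $L$.

8. *Exit arcs.* There is an arc of cost $q$ to $p_q$ from $g$, and another from the last row of the relay lane that has the parity of $q$.

9. *Hubs.* Two columns $f$ and $f'$ are linked to $o$. The edge $(u_k,f)$ has cost $(K-k+1)L$, and the edge $(s_k,f')$ has cost $(K-k)L$.

10. A column $w$ is linked to $\hat g$, and the lane arc entering $g$ is redirected to $w$. While $w$ and $\hat g$ are at the same level, we treat them as one column.

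The *snake* of stage $t$ is a directed cycle of cells. It passes through the main lane, the first token, the $B$-lane $j_1$, the switch, the $A$-lane $i_2$, the second token, and so on. From the $B$-lane $j_K$ it returns through the switch to the main lane.

Put $\theta=2KL$. Throughout stage $t$, rows will have level at most $\theta$ and columns will have level at least $-2\theta$. Tokens and exit arcs of earlier stages cost at least $3\theta$. They are therefore never violated, and we ignore them. The hubs and ladders of other stages stay at level 0. All costs in items 1–10 are nonnegative, so a violation never exceeds the level of the tail minus the level of the head.

A cell is *selected* in stage $t$ if it is an exit, a selector cell that reaches the ladder of stage $t$ within its copy, or a lane cell with an arc to such a selector cell. The *nominal level* of a row is $-q$ if its cell is selected and has depth $q$, and is 0 otherwise. The $B$-lanes of the snake are selected at all depths $q\geq1$, and its $A$-lanes are not selected.

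Lemma 3.2 and the subdivision of the switch give two properties.

**(A)** The only edges from rows of the snake to columns of the snake are the edges of its cells and its own arcs.

**(B)** Every row other than $u_k$ with an edge to $v_k$ has nominal level $-L$. Every token of a later stage with tail $u_k$ ends in an unselected lane.

### The schedule of a stage

At the start of a stage, every row is at home and is a child of $o$, and all levels are 0. This also defines the initial tree. Steps 1–6 have threshold $\theta$.

*Step 1: lifting the snake.* Push $o'$ down, drop the rows of the snake onto it, and push it up twice. At each moment the levels take at most two values, which are $\theta$ apart. So all these moves are allowed.

*Step 2: matching the tokens.* Push $w$ down twice, to level $-\theta$. Going backwards along the snake from the predecessor of $g$, drop each row other than $g$ onto the column of its successor. Then pivot on $(g,v_1)$.

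Each of these edges has violation at least $2\theta-KL>\theta$ when it enters. By (A), every other co-tree edge has its tail at level 0 or its head at level at least 0. Its violation is thus at most $\theta$.

The last pivot is nondegenerate and matches every row of the snake to the column of its successor. Let *piece $k$* consist of the rows strictly between $u_k$ and $u_{k+1}$, together with their mates, where $u_{K+1}=g$. Its first row is $s_k$. Piece $k$ and $v_k$ are now at level $\theta-kL$, and $u_k$ is $L$ higher. The column $\hat g$ stays $2\theta$ above $w$ until the end of Step 4, so the edge $(g,\hat g)$ is not violated.

*Step 3: cutting the snake.* Nudge $f$ and $f'$ down by $KL$. All hub edges of the stage now have violation exactly $\theta$. Drop $s_K,u_K,\dots,s_1,u_1$ onto their hubs, in this order.

A row that has not yet fallen has edges only to hubs and to columns of nonnegative level. Every other row has level at most 0, and every column has level at least $-KL$. So no violation exceeds $\theta$. Afterwards piece $k$ and $v_k$ are at level $-kL$.

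*Step 4: levelling the pieces.* Push $f'$ up. The edges $(s_k,v_k)$ now have violation $\theta$, and no edge has more. Push $o'$, which has no children, down twice to level $-\theta$.

For $k=1,\dots,K$, drop the rows of piece $k$ onto $o'$, last row first. The violation is $2\theta-kL$. This is the largest violation, because by (A) no row still waiting has an edge to a column that has already fallen.

Push $o'$ up to level 0. Nudge $f'$, which has no children, down to level 0. Push $\hat g$ down twice, to the level of $w$.

*Step 5: building the ladder.* Push the whole ladder down. Drop each selected selector cell onto a successor that has already fallen, working backwards from the sinks. Drop each selected lane row onto its selector column and each exit onto its ladder column. Rows have level at most 0 and columns have level at least $-\theta$, so these pivots are allowed. Push the ladder up again, and then push $f$ up.

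For $q=1,\dots,L$, nudge the subtree of $z_{t,q}$ down by 1. After the nudge this subtree is at level $-q$, and no column is lower. So no edge leaving it is violated.

It remains to check that no violation exceeds $\theta$ during these nudges. The only rows of positive level are the $u_k$. By (B), their edges end at nonnegative levels, except for the exit arcs of $g$. The exit arc to $p_q$ has cost $q$ and ends at level at least $-q$. So the nudges are allowed.

*Step 6: levelling the tokens.* Push $o''$ down and drop $u_1,\dots,u_K$ onto it, in this order. The violation for $u_k$ is $2\theta-(k-1)L$. By (B), the edges entering a fallen $v_k$ have violation at most $\theta$, so each of these pivots is on a most violated edge. Push $o''$ up, and nudge $f$, which has no children, down to level 0.

**Lemma 3.3.** *After Step 6 every row is at its nominal level. Selected rows hang from the ladder, directly or through selector cells. All other rows are children of ports. The mates of rows outside the selectors are leaves. The violated edges all have violation 1. They are the edges $(b'_q,\hat b'_q)$ of the snake and the arcs whose heads lie in selected $A$-lanes.*

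**Proof.** The statements about levels and about the tree follow from the steps. We check the violations.

An arc into a selected selector cell, or an edge into the ladder, starts at a selected cell of the same depth. So it is not violated. Every column $\hat b_q$ is at level $-q$ or 0, so no arc leaving an exit is violated.

The exit arcs of stage $t$ have violation 0, and those of later stages start at level $-L$. Later tokens are not violated, by (B). No edge whose head is at level 0 is violated.

The remaining edges enter selected lanes. In a $B$-lane of the snake, $\hat b_q$ is at level $-q$. The column $\hat b'_q$ is the mate of $b_{q+1}$ and is at level $-q-1$. In a selected $A$-lane, every arc into $a_q$ descends from level $-q+1$ to level $-q$. This gives the stated list. □

In particular, the head of every violated edge is the mate of a lane row that hangs from a selector. The remaining steps have threshold 1.

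*Step 7: undoing the snake.* Let $x_1,\dots,x_{KL}$ be the cells of the form $b_q$ on the snake, in order after $g$. Let $\pi_k$ be the exit with the same depth as $x_k$. The depths run repeatedly through $L,L-1,\dots,1$. Thus their parities alternate, and any three consecutive exits $\pi_k$ are distinct.

There are $KL$ *rounds*. Round $k$ consists of the following pivots.

(a) In order along the snake, drop each row strictly between $x_k$ and $x_{k+1}$ onto its own column. In the last round, read $g$ for $x_{k+1}$.

(b) Drop $\pi_{k+1}$ onto $\hat x_{k+1}$.

(c) Take the relay lane and the collector whose parity is that of the depth of $\pi_{k+1}$. Drop the last row of this lane onto $\hat\pi_{k+1}$. Going backwards along the lane to the collector, drop each row that has not yet fallen onto the column of its successor. Then drop every follower onto the column of the collector.

(d) Drop $g$ onto $\hat\pi_{k+1}$, or onto its own column in the last round.

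(e) Pivot on $(x_k,\hat x_k)$.

Parts (b) and (c) are omitted in the last round.

**Lemma 3.4.** *All pivots of Step 7 have violation 1 and are allowed. Each round ends with a nondegenerate pivot. In each round except the last, every follower pivots. At the end, every row is at home and at its nominal level.*

**Proof.** We show by induction that the following statements hold at the start of round $k$.

- Every row is at its nominal level. The violated edges are those of Lemma 3.3, less one for each completed round.
- The rows of the snake strictly between $g$ and $x_k$ are at home. The rows from $x_k$ up to the predecessor of $g$ are as in Lemma 3.3. All rows $x_j$, and all rows of selected $A$-lanes, still hang from their selectors.
- If $k>1$, then $g,\hat\pi_k,\pi_k,\hat x_k$ is a tree path leading away from the root. The parent of $g$ is $o''$ if $k=1$, is $\hat x_1$ if $k=2$, and is $\hat\pi_{k-1}$ otherwise.
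- Every other exit, and for $k=1$ every exit, is at home. Its parent is a ladder column or some $\hat x_j$ with $j<k$.
- The relay lanes of the stage, the collectors and the followers hang as they were left by their latest use in (c), or from $o$ if they have not been used.

Let $v$ be the mate of $x_k$. It is a leaf. The first edge in (a) enters $v$ and has violation 1.

Each later pivot of the round uses an edge that had violation 0 at the start of the round and whose head has since fallen by 1. Its tail has not yet fallen. For the rows in (a), (b), (d) and (e), this is immediate from their listed ancestors. The last row of the relay lane hangs from $o$ or from $\hat\pi_{k-1}$. The followers hang from $o$, or from $\hat\pi_k$ through the other collector, and $\hat\pi_k$ falls only in (d). Thus every pivot has violation 1.

The fallen nodes are exactly the proper descendants of $v$, and each has fallen once. They include no head of an edge that was violated at the start of the round, because the ancestors of those heads do not move. So no violation ever exceeds 1.

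After (d), the column $\hat x_k$ is a descendant of $v$. The pivot (e) is therefore nondegenerate. It raises $v$ and all fallen nodes by 1. The net change of levels is that $v$ has risen by 1, which removes one violated edge.

The matching is exchanged along the cycle formed in (a), (b), (d) and (e), and $x_k$ keeps its parent. This gives the listed statements for $k+1$. In the last round it returns all remaining rows home. □

*Step 8: restoring the tree.* Push the whole ladder up by 1. The heads of all violated edges rise with it, so no violation exceeds 1.

All rows are at home, so levels do not decrease along tree paths that lead away from the ladder. Hence each row whose parent edge has positive cost hangs from the ladder and is now at level 1, together with its subtree. Drop these rows onto $o$. All tree edges now have cost 0.

For $q=2,\dots,L$, push the subtree of $z_{t,q}$ up by 1. This subtree consists of all nodes of negative level, so no edge becomes violated. All levels are now 0.

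Finally, push $o'$ down and drop onto it every row that has not fallen. Push $o'$ up twice, drop all rows onto $o$, leaves first, and push $o'$ down. As in Step 1, the levels take at most two values at any moment, so these moves are allowed.

This restores the starting configuration. Since $2KL\sigma_{t+1}\le\sigma_t$, the threshold does not increase when the next stage begins. The $N$ stages therefore form a schedule.

**Theorem 3.5.** *Let $\delta>0$, let $n$ be sufficiently large, and let $7n\le m\le n^2$. There is an assignment problem with $n$ rows, at most $m$ edges and integer costs that has the following property. From a suitable strongly feasible tree, and with a suitable resolution of ties, Dantzig's rule makes at least $n^{2-\delta}\sqrt m$ pivots. At least $n^{1-\delta}\sqrt m$ of them are nondegenerate.*

**Proof.** Apply Lemma 3.2 with $\delta/2$. Let $N$ be the largest power of $P$ not exceeding $\sqrt m/\log^2n$. Let $L$ be the least even integer that is at least $\max(4,n/\sqrt m)$.

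Each stage has $O(L)$ pushes and nudges. After Lemma 3.1 is applied, the graph without followers has $O(NL\log N)=o(n)$ nodes and $O(NL\log N+N^2)=o(m)$ edges. Add followers until there are $n$ rows. There are at least $n/2$ followers, and each has six edges. So the graph has at most $6n+o(m)\le m$ edges.

By Lemma 3.4, the run has at least $NKL$ nondegenerate pivots and at least $\frac12nN(KL-1)$ pivots in all. Since
$$NKL\ge N^{2-\delta/2}\,\frac n{\sqrt m}=\Omega\!\left(\frac{n^{1-\delta/2}\sqrt m}{\log^4n}\right),$$
both bounds follow. □

The construction makes essential use of the freedom to choose among most violated edges. Whether the same number of pivots can be forced at every density without ties is not settled here.

## 4. Implementation and time complexity

Pricing all edges at every pivot would take $O(n^2m^{3/2}\log^2n)$ time. The bound for individual nodes in Theorem 2.5 saves almost a factor of $n$.

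We store heights in place of dual variables, and we keep the edges in a binary heap ordered by violation. The basis is stored both as adjacency lists and as a dynamic tree [15]. The dynamic tree supports edge insertion, edge deletion and connectivity tests in $O(\log n)$ amortized time.

The heap supplies the entering edge $(u,v)$. The row $u$ has at most two tree edges, so one trial deletion and one connectivity test identify the leaving edge. We then traverse the cut-set $X$, lower its heights, and update the heap entries of the edges incident with $X$. By Lemma 1.2(i), no other violation changes.

A pivot therefore costs $O(\log n\sum_{x\in X}\deg x)$ operations, where degrees are taken in $G$. The degrees sum to $2m$, and each node lies in $O(n\sqrt m\log^2n)$ cut-sets. This gives:

**Theorem 4.1.** *From any strongly feasible tree, the primal simplex method with Dantzig's rule solves the assignment problem in $O(nm^{3/2}\log^3n)$ arithmetic and pointer operations.*

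For $m=7n$ this is $O(n^{5/2}\log^3n)$. It is within a factor $n^{o(1)}$ of the number of pivots in the runs of Theorem 3.5.
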